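# How Fast Is the Stiff Moving? An Area Law for the Conjugate Frank-Wolfe Method with a Sign Test\*

Claude

*Autonomous unpublished manuscript*

\*"The stiff" is Mitradjieva and Lindberg's name for the Frank-Wolfe method, which many had given up for dead.

## Abstract

In experiments, the conjugate direction Frank-Wolfe method (CFW) and the plain Frank-Wolfe method (FW) both have errors of the form const./$k$, with very different constants. We ask what determines the constant of CFW. We allow any polytope and any $C^2$ objective with positive definite Hessian, and assume exact line search. Let $R$ and $w$ be the radius and half-width of the optimal face in the Hessian norm, and let $\delta$ be the least weight that CFW gives to a new vertex. If CFW conjugates only when the old and new directions form an obtuse angle, then
$$\limsup_{k\to\infty} k\,(f(x_k)-f^*)\le 4R\max\{w,\delta R\}.$$
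For small $\delta$ the constant is thus bounded by an area, while that of FW can be of order $R^2$ on arbitrarily thin faces. Examples show that the order $Rw$ is sharp. For CFW without the sign test, we prove a related bound when the vertices of the face form two small clusters. In a family of traffic networks with one dominant origin-destination pair, the constant of FW grows at least quadratically in that demand. With a suitable $\delta$, the constants of both conjugate methods grow at most linearly.

## Introduction

The Frank-Wolfe method (Frank & Wolfe, 1956) has error $O(1/k)$, with a constant governed by the squared diameter of the feasible set (Jaggi, 2013). The rate is essentially exact when the iterates zigzag towards a face that they never reach (Canon & Cullum, 1968), (Wolfe, 1970). Traffic modellers have long tried to damp the zigzagging by mixing in earlier directions, e.g. (Fukushima, 1984), (LeBlanc, Helgason, & Boyce, 1985).

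Mitradjieva and Lindberg (2013) chose the mixture so that consecutive directions are conjugate. Their method, CFW, keeps a single extra point. They proved that it converges, and observed that its error still behaves like const./$k$. The constant, however, was about ten times smaller than that of FW on the Sioux Falls network, and by their rough estimate a hundred times smaller on Chicago Regional. Ignashin and Yarmoshik (2024) report further experimental gains from conjugating against more directions. We know of no earlier theorem that separates CFW from FW, or that says which feature of a problem makes the gain large.

Rate theory has concentrated on other variants. Away steps give linear convergence for strongly convex objectives (Guélat & Marcotte, 1986), (Lacoste-Julien & Jaggi, 2015), but use a stored decomposition of the iterate. Decomposition-invariant methods replace it by knowledge of the faces of the polytope (Garber & Meshi, 2016), (Garber, 2026). Garber and Wolf (2021) obtain bounds in terms of the diameter of the optimal face, using a stronger oracle. Restricted simplicial decomposition is finite once the number of retained points exceeds the dimension of that face (Hearn, Lawphongpanich, & Ventura, 1985). None of this tells us what one extra point achieves on a face of high dimension.

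Our answer is that **conjugation replaces a squared length by an area**. Conjugate gradients remove the effect of an outlying eigenvalue (Axelsson & Lindskog, 1986), so one might expect CFW to remove the longest axis of the face and to have a constant of order $w^2$. In the worst case it does only half of that. One factor $R$ in $R^2$ becomes $w$, and the other remains.

All results are asymptotic, and assume a positive definite Hessian and exact line search. The upper bounds need no strict complementarity and do not depend on the dimension. The general upper bound (Theorem 1) concerns CFW with a sign test, which changes the published weight formula in one of its four cases. The lower bound (Theorem 2) holds with or without this test. Theorem 3 is an upper bound for the unchanged formula on a restricted class of faces.

Section 1 fixes the notation and gives a lower bound for FW. Section 2 treats the conjugate methods, and Section 3 applies the results to traffic assignment. Two longer proofs are in the appendices.

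## 1 The Frank-Wolfe Method and its Asymptotic Constant

We study the problem
$$\text{(P)}\qquad f^*=\min_{x\in X}f(x),$$
where $X$ is the convex hull of a finite set $Y$. Throughout, $f$ is twice continuously differentiable near $X$, and $\nabla^2f$ is positive definite on $X$. With $x^*$ the unique solution, we put
$$\langle a,b\rangle=a^T\nabla^2f(x^*)\,b,\qquad \|a\|^2=\langle a,a\rangle .$$
Lengths, angles and areas refer to this inner product. There are constants $\Lambda\ge\mu>0$ with $\mu\|a\|^2\le a^T\nabla^2f(x)a\le\Lambda\|a\|^2$ for all $x\in X$ and all $a$.

### 1.1 Methods with a Point of Sight

Fix $\delta\in(0,1/2]$. At $x_k\in X$, let $y_k$ be any minimizer of $\nabla f(x_k)^Ty$ over $Y$. The methods we consider choose a weight $\alpha_k\in[0,1-\delta]$, with $\alpha_0=0$, and set
$$s_k=\alpha_ks_{k-1}+(1-\alpha_k)y_k,\qquad d_k=s_k-x_k,\qquad x_{k+1}=x_k+\tau_kd_k .$$
Here $s_k$ is the *point of sight*, and $\tau_k$ minimizes $f(x_k+\tau d_k)$ over $[0,1]$. FW is the case $\alpha_k\equiv0$. With $e_k=y_k-x_k$ and $\bar d_{k-1}=s_{k-1}-x_k=(1-\tau_{k-1})d_{k-1}$, we have
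$$d_k=\alpha_k\bar d_{k-1}+(1-\alpha_k)e_k. \tag{1}$$

Write $\epsilon_k=f(x_k)-f^*$ and $G_k=-\nabla f(x_k)^Te_k$. Convexity gives $G_k\ge\epsilon_k$. The *asymptotic constant* of a run is
$$C_\infty=\limsup_{k\to\infty}k\,\epsilon_k .$$
If some iterate is optimal we set $C_\infty=0$. In the proofs of upper bounds we may therefore assume that $\epsilon_k>0$ for all $k$.

**Lemma 1** *There is a constant $c>0$ such that, for all $k$,*
$$\tau_k\ge cG_k,\qquad \epsilon_k-\epsilon_{k+1}\ge c\,\tau_kG_k\ge c^2G_k^2 . \tag{2}$$
*Hence $1/\epsilon_k\ge c^2k$ and $x_k\to x^*$.*

**Proof:** Suppose inductively that $\tau_{k-1}>0$. Then $\nabla f(x_k)^T\bar d_{k-1}=0$, either by the line search or because $\bar d_{k-1}=0$. By (1),
$$v_k:=-\nabla f(x_k)^Td_k=(1-\alpha_k)G_k\ge\delta G_k>0. \tag{3}$$
Thus $\tau_k\ge\min\{1,v_k/(\Lambda\|d_k\|^2)\}$. This gives the first inequality, since $G_k$ and $\|d_k\|$ are bounded.

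The slope of $f$ along $d_k$ is nonpositive at $x_{k+1}$, so $v_k\ge\mu\tau_k\|d_k\|^2$. Already the step $\tau'=\mu\tau_k/\Lambda$ therefore lowers $f$ by at least $\tau'v_k-\Lambda\tau'^2\|d_k\|^2/2\ge\tau'v_k/2$. This proves (2), and (2) gives $1/\epsilon_{k+1}-1/\epsilon_k\ge c^2$. ◇

### 1.2 The Shape of the Optimal Face

Let $F$ be the smallest face of $X$ containing $x^*$, and put $K=F-x^*$. Define the *radius* and the *half-width* of $F$ by
$$R=\max_{a\in K}\|a\|,\qquad w=\min_{\|u\|=1}\ \max_{a\in K}\ \operatorname{dist}(a,\mathbb Ru).$$
We call a minimizing line $\mathbb Ru$ the *axis*. The product $Rw$ measures area. Indeed, a point of $K$ of norm $R$ and the point of $K$ farthest from its span form, together with the origin, a triangle of area at least $Rw/2$.

We say that *strict complementarity* holds if $F$ is the whole set of minimizers of $\nabla f(x^*)^Tx$ over $X$. The next proposition is the argument of Canon and Cullum and of Wolfe, with the constant tracked. It shows that a small $w$ alone does not help FW.

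**Proposition 1** *Assume strict complementarity, and suppose that every point of $Y\cap F$ is at distance at least $\rho>0$ from $x^*$. If no FW iterate lies in $F$, then FW has $C_\infty\ge\rho^2/2$.*

**Proof:** Put $z_k=\nabla f(x^*)^T(x_k-x^*)$, so that $0<z_k\le\epsilon_k$. For large $k$ we have $y_k\in F$. Hence $z_{k+1}=(1-\tau_k)z_k$, $\tau_k<1$, and $\epsilon_k-\epsilon_{k+1}\ge(\tfrac12-o(1))\rho^2\tau_k^2$.

If $C_\infty<\rho^2/2$, there is $\theta\in(0,1)$ with $\sum_{j\ge k}\tau_j^2\le\theta^2/k$ for large $k$. Summing over $k$ gives $\sum_{j\le k}j\tau_j^2\le\theta^2\ln k+O(1)$. By Cauchy-Schwarz, $\sum_{j\le k}\tau_j\le\theta\ln k+O(1)$. Since $\sum\tau_j^2<\infty$, it follows that $z_k$ is at least a positive multiple of $k^{-\theta}$. This contradicts Lemma 1. ◇

## 2 Conjugate Direction Methods

### 2.1 The Methods CFW and CFW⁺

Let $H_k=\nabla^2f(x_k)$, and put
$$N_k=\bar d_{k-1}^TH_ke_k,\qquad Q_k=\bar d_{k-1}^TH_k\bar d_{k-1}.$$
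By (1), $\bar d_{k-1}^TH_kd_k=\alpha_kQ_k+(1-\alpha_k)N_k$, which vanishes for $\alpha_k=N_k/(N_k-Q_k)$. Formula (6) of (Mitradjieva & Lindberg, 2013) truncates this ratio to $[0,1-\delta]$. It produces four types of step.

| Type | Condition | $\alpha_k$ |
|---|---|---|
| plain | $0\le N_k\le Q_k$ | $0$ |
| conjugate | $N_k<0$ and $N_k/(N_k-Q_k)\le1-\delta$ | $N_k/(N_k-Q_k)$ |
| capped | $N_k<0$ and $N_k/(N_k-Q_k)>1-\delta$ | $1-\delta$ |
| jammed | $N_k>Q_k$ | $1-\delta$ |

We call this method CFW. In a jammed step the ratio exceeds 1 because its denominator has changed sign. The method then nearly repeats a direction along which it has just minimized.

By **CFW⁺** we mean the same method with a *sign test*: whenever $N_k\ge0$, it takes a plain step. The test is an old device. It appears in the deflected subgradient method of Camerini, Fratta, and Maffioli (1975), and a similar truncation is standard for conjugate gradients (Gilbert & Nocedal, 1992).

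### 2.2 Limit Runs

When progress is slow, the gap $G_k$ and the step $\tau_k$ are both of the order of the error. Dividing them by the error and passing to the limit gives the following object, in which $\gamma_j$ is the scaled gap and $t_j$ the scaled step.

**Definition 1** *A limit run of length $n$ consists of vectors $d_j\in K$ and $e_j\in(Y\cap F)-x^*$, and numbers $\alpha_j\in[0,1-\delta]$, $\gamma_j\ge1$, $t_j>0$, for $0\le j\le n$. For $1\le j\le n$ they satisfy*
$$d_j=\alpha_jd_{j-1}+(1-\alpha_j)e_j,\qquad t_j\|d_j\|^2=(1-\alpha_j)\gamma_j, \tag{4}$$
$$\gamma_j\le\gamma_{j-1}-t_{j-1}\langle d_{j-1},e_j\rangle . \tag{5}$$
*Each step $j\ge1$ carries one of four labels and satisfies the corresponding condition:*

- *plain: $\alpha_j=0$ and $\langle d_{j-1},e_j\rangle\ge0$;*
- *conjugate: $\langle d_{j-1},d_j\rangle=0$;*
- *capped: $\alpha_j=1-\delta$ and $\langle d_{j-1},d_j\rangle\le0$;*
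- *jammed: $\alpha_j=1-\delta$ and $\langle d_{j-1},e_j\rangle\ge\|d_{j-1}\|^2$.*

*We write $\pi_j=\tfrac12t_j^2\|d_j\|^2$.*

The number $\pi_j$ is the scaled decrease of $f$ in step $j$. The number $t_j$ measures how fast the weight of vertices outside $F$ is worn away. In a single step $t_j$ can be far larger than $\pi_j$, but in the long run either one can be counted as progress. This is the content of the next lemma, proved in Appendix A.

**Lemma 2** *Let $\Gamma_1>0$ and $\Gamma_2,n_0\ge0$. Suppose that every limit run, of any length $n\ge1$, satisfies*
$$n\le\sum_{j=1}^n(\Gamma_1t_j+\Gamma_2\pi_j)+n_0\gamma_1 . \tag{6}$$
*Then CFW has $C_\infty\le\Gamma_1+\Gamma_2$. If (6) holds for all limit runs without jammed steps, then CFW⁺ has $C_\infty\le\Gamma_1+\Gamma_2$.*

If $R=0$, then (4) cannot hold. There are then no limit runs, and Lemma 2 gives $C_\infty=0$. So assume $R>0$, and put
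$$\sigma=2\max\{w,\delta R\}.$$
Call $d_j$, and step $j$, *short* if $\|d_j\|\le\sigma$, and *long* otherwise.

**Lemma 3** *In a limit run the following hold.*

*a) If step $j$ is not jammed, then $t_j\langle d_j,e_j\rangle\ge\gamma_j$.*

*b) If step $j$ is capped, then $d_{j-1}$ and $d_j$ are both short.*

*c) If $d_{j-1}$ and $d_j$ are both long, then $|\langle d_{j-1},d_j\rangle|\ge\frac12\|d_{j-1}\|\|d_j\|$. In particular, step $j$ is not conjugate.*

**Proof:** If step $j$ is not jammed, then $\alpha_j\langle d_{j-1},d_j\rangle\le0$. Hence
$$\|d_j\|^2\le(1-\alpha_j)\langle d_j,e_j\rangle,$$
and a) follows from (4).

For a capped step the same inequality gives $\|d_j\|\le\delta R$. Moreover, $(1-\delta)\|d_{j-1}\|^2+\delta\langle d_{j-1},e_j\rangle\le0$ gives $\|d_{j-1}\|\le2\delta R$. This proves b).

A long vector of $K$ has norm above $2w$, so it makes an angle of less than $30^\circ$ with the axis. This proves c). ◇

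### 2.3 The Area Law

Lemma 3 shows where the area comes from. Of two conjugate directions, one is short, and a short step that is not jammed has $t_j\ge1/(R\sigma)$. The difficulty is that the method may take many long plain steps in a row. We show that such a string is always paid for by large steps at its ends. The halving inequality (7) below adapts the analysis of the Newton-Dinkelbach method in (Radzik, 1992).

**Lemma 4** *There is a constant $n_0$ such that every limit run without jammed steps satisfies $n\le2R\sigma\sum_{j=1}^nt_j+n_0$.*

**Proof:** Put $T_j=R\sigma t_j$ and $\lambda=R/\sigma$. By Lemma 3a), a short step has $T_j\ge1$. By Lemma 3b) and c), a long step that follows a long step is plain.

Let steps $j-1$ and $j$ both be long and plain. Then $e_j=d_j$, $\langle d_{j-1},d_j\rangle\ge0$, and $t_{j-1}=\gamma_{j-1}/\|d_{j-1}\|^2$. By (5) and Lemma 3c),
$$\frac{\gamma_j}{\gamma_{j-1}}+\frac{\|d_j\|}{2\|d_{j-1}\|}\le1 .$$
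Two positive numbers with sum at most 1 have product at most $1/4$. Hence
$$\gamma_j\|d_j\|\le\tfrac12\,\gamma_{j-1}\|d_{j-1}\|. \tag{7}$$

Now consider $q\ge1$ consecutive long plain steps $p,\dots,b$, and put $\kappa=\|d_b\|/\sigma\in(1,\lambda]$. We have $\gamma_p\|d_p\|=t_p\|d_p\|^3\le t_pR^3$ and $\gamma_b\ge1$. So (7) and (4) give
$$2^{q-1}\le T_p\lambda^2/\kappa,\qquad T_b\ge\lambda/\kappa^2 . \tag{8}$$

If step $b+1$ is short, we claim that
$$T_{b+1}\ge\kappa . \tag{9}$$
That step is not capped, by Lemma 3b). If it is plain, then $T_{b+1}\ge R\sigma/\sigma^2=\lambda\ge\kappa$. Suppose it is conjugate. The angle between $d_b$ and the axis has sine at most $w/\|d_b\|\le1/(2\kappa)$. A unit vector orthogonal to $d_b$ therefore has axial component at most $1/(2\kappa)$ in absolute value. Since also $w\le\sigma/2\le R/(2\kappa)$, we get
$$\langle d_{b+1},e_{b+1}\rangle\le\|d_{b+1}\|\Big(\frac R{2\kappa}+w\Big)\le\frac{\sigma R}{\kappa}.$$
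Lemma 3a) now gives (9).

Cut the steps $1,\dots,n$ into groups, ending a group after each short step. A complete group consists of at most one long step that is not plain, then $q\ge0$ long plain steps $p,\dots,b$, and then one short step. Let $S$ be the sum of the $T_j$ over the group. We show that $q+2\le2S$, so that the group has at most $2S$ steps.

If $q=0$, this follows from $S\ge1$. If $q\ge1$, then (8) and (9) give
$$S\ge\lambda/\kappa^2+\kappa\ge1/\kappa+\kappa\ge2,$$
which settles $q\le2$. If $q\ge3$, the indices $p$, $b$ and $b+1$ are distinct. By (8), (9) and the inequality of arithmetic and geometric means,
$$2^{q-1}\le T_pT_b^2\kappa^3\le T_pT_b^2T_{b+1}^3\le S^6/432 .$$
Thus $(2S)^6\ge13824\cdot2^q$. This exceeds $(q+2)^6$, because $(q+2)^6/2^q$ is largest at $q=7$, where it is below 4200.

There may be a last, incomplete group, consisting of long steps only. It has at most $q+1$ steps. If $q\ge1$, then (8) gives $q+1\le2+2\log_2\lambda+\log_2T_p$, and $\log_2T_p\le2T_p$. Adding over all groups proves the lemma, with $n_0=2+2\log_2\max\{\lambda,1\}$. ◇

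Lemmas 2 and 4 together give our main result.

**Theorem 1 (Area law)** *Let $X$ be a polytope, let $f$ be $C^2$ with positive definite Hessian on $X$, and let $0<\delta\le1/2$. From any starting point, CFW⁺ with exact line search satisfies*
$$\limsup_{k\to\infty}k\,(f(x_k)-f^*)\le4R\max\{w,\delta R\}.$$
*In particular, if $\delta\le w/R$, the limit is at most 8 times the area of the largest triangle in the optimal face.*

The same bound holds for any run of CFW in which only $o(k)$ of the first $k$ steps are jammed; see the end of Appendix A.

The factor $R$ in Theorem 1 cannot be removed. Two conjugate directions can both be oblique to the axis. The iterates then move across a thin face in a fine staircase, and they can be made to do so again and again. Appendix B turns this into a proof of the following.

**Theorem 2 (Sharpness)** *For every sufficiently large $M$ there are a polytope in $\mathbb R^3$ with six vertices and a quadratic $f$ with identity Hessian, for which $4M\le R\le4M+1$ and $1\le w\le3$, with the following property. For each $\delta\le1/(5M)$ there is a starting point from which both CFW and CFW⁺, with exact line search, satisfy*
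$$\liminf_{k\to\infty}k\,(f(x_k)-f^*)\ge Rw/32 .$$

In these examples $\delta R\le w$. The constant of CFW⁺ therefore lies between $Rw/32$ and $4Rw$, while $w/R$ is as small as we please.

### 2.4 CFW without the Sign Test

Jammed steps can be controlled when the face has two well defined ends.

**Theorem 3** *Let $X$, $f$ and $\delta$ be as in Theorem 1. Suppose that each point of $(Y\cap F)-x^*$ is within distance $\omega$ of $R_+u$ or of $-R_-u$, where $\|u\|=1$ and $0<\rho\le R_\pm\le R$. From any starting point, CFW with exact line search satisfies*
$$C_\infty\le8\,\delta R^2+16\Big(\frac R\rho\Big)^2\frac{\omega^2}{\delta}.$$
*For $\delta=\omega/R\in(0,1/2]$, this is at most $24(R/\rho)^2R\,\omega$.*

**Proof:** We verify (6). By Lemma 3b) and c), if step $j$ is conjugate or capped, then $d_{j-1}$ or $d_j$ is short. By (4), every short step has $t_j\ge\delta/\sigma^2$. The number of conjugate and capped steps is therefore at most $1+(2\sigma^2/\delta)\sum_{j=1}^nt_j$.

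We group the remaining steps as follows. Each maximal string of jammed steps forms a group, together with the next step if that step is plain. Every other plain step forms a group by itself.

Consider a group that begins at step $i+1$. If steps $j$ and $j+1$ are both jammed, then (4) and (5) give
$$\gamma_{j+1}\le\gamma_j-t_j\|d_j\|^2=(1-\delta)\gamma_j .$$
Since all $\gamma_j\ge1$ and $\delta\le1/2$, the number of steps in the group is at most
$$2+\delta^{-1}\ln\gamma_{i+1}\le\gamma_{i+1}/\delta .$$

Suppose that $i\ge1$. By the construction of the groups, step $i$ is not jammed. With $\Delta=t_id_i$, Lemma 3a) gives $\langle\Delta,e_i\rangle\ge\gamma_i$. Step $i+1$ is plain or jammed, so $\langle\Delta,e_{i+1}\rangle\ge0$. There are two cases.

If $e_i$ and $e_{i+1}$ lie at the same end, then by (5)
$$\gamma_{i+1}\le\langle\Delta,e_i-e_{i+1}\rangle\le2\omega\|\Delta\|.$$
If they lie at opposite ends, there is $\beta\in(0,R/\rho]$ with $\|e_i+\beta e_{i+1}\|\le(1+\beta)\omega$. Then
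$$\gamma_{i+1}\le\gamma_i\le\langle\Delta,e_i+\beta e_{i+1}\rangle\le(2R/\rho)\,\omega\|\Delta\|.$$
In both cases $\gamma_{i+1}\le\gamma_{i+1}^2\le8(R\omega/\rho)^2\pi_i$.

Different groups have different $i$, and a group that begins at step 1 has at most $\gamma_1/\delta$ steps. Hence (6) holds with
$$\Gamma_1=2\sigma^2/\delta,\qquad\Gamma_2=8(R\omega/\rho)^2/\delta,\qquad n_0=1+1/\delta .$$
Since $w\le\omega$, we have $\Gamma_1\le8\delta R^2+8\omega^2/\delta$. Lemma 2 completes the proof. ◇

## 3 Applications to Traffic Assignment

### 3.1 Networks with a Dominant Origin-Destination Pair

In fixed demand traffic assignment, $x$ is the vector of link flows and $Y$ is the set of all-or-nothing assignments. The objective is $f(x)=\sum_a\int_0^{x_a}c_a(s)\,ds$, where $c_a$ is the travel time on link $a$ (Patriksson, 1994, Ch. 2). Our assumptions hold when each $c_a$ is continuously differentiable with $c_a'>0$, and then $\|v\|^2=\sum_ac_a'(x_a^*)v_a^2$.

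The optimal face is a Minkowski sum with one term for each origin-destination (OD) pair. It is long and thin when one choice between two routes dominates the others. FW then has to use, for all OD pairs, the small step that the dominant pair dictates. The simplest case already separates the methods.

Take any network with $c_a'>0$ whose equilibrium is strictly complementary and whose optimal face has radius $R'>0$. Fix an initial flow outside that face. Add a separate OD pair with demand $2M$, served by two parallel links with travel time $1+x_a$, and start with this demand split evenly.

**Corollary 1** *For large $M$, and with exact line search, FW has $C_\infty\ge M^2$ on this network. With $\delta=R'/\sqrt{2M^2+R'^2}$, CFW⁺ has $C_\infty\le6MR'$ and CFW has $C_\infty\le35MR'$.*

**Proof:** The optimal face is the product of the old face and a segment of half-length $\sqrt2M$. Hence $R^2=2M^2+R'^2$ and $w\le R'$. The hypothesis of Theorem 3 holds with $\omega=R'$ and $\rho=R_\pm=\sqrt2M$. Theorems 1 and 3 give the bounds $4RR'$ and $(24+o(1))RR'$, and $R=(\sqrt2+o(1))M$.

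Every $y\in Y$ has $f(y)-f^*\ge M^2$, while $\epsilon_0$ does not depend on $M$. For large $M$, FW therefore never takes the step $\tau_k=1$, and so it never enters $F$. Proposition 1 applies with $\rho=\sqrt2M$. ◇

### 3.2 On the Scope of the Results

The results identify $R/w$ as a ratio that can make conjugation pay, and they show that the gain can be arbitrarily large. They also give $\delta$ a quantitative role. With the sign test, any $\delta\le w/R$ yields the area bound. Without it, the bound of Theorem 3 is best for $\delta$ of order $\omega/\rho$, and worsens as $\delta$ tends to zero.

We have not computed $R/w$ for the standard test networks, so we do not claim that it accounts for the particular factors observed there. The analysis does not cover inexact line search, or travel times whose derivative vanishes at zero flow. We also do not know whether the bi-conjugate method obeys a similar law, with the distance of $F$ from a plane in place of $w$.

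## APPENDIX

## A Proof of Lemma 2

In this appendix, $C$ denotes constants that depend only on the problem and on $\delta$. Let $\ell$ be an affine function that is nonnegative on $X$ and vanishes, within $X$, exactly on $F$. Let $L$ be the linear span of $K$, and define
$$\psi(x)=\min\{f(x')-f^*:\ x'\in X,\ x'-x\in L\},\qquad\psi_k=\psi(x_k).$$
This is the part of the error that cannot be removed by moving parallel to $F$. The function $\psi$ is convex and nonnegative on $X$, and it vanishes on $F$.

**Lemma 5** *For all $k$,*
$$0\le\epsilon_k-\psi_k\le CG_k^2,\qquad\psi_{k+1}\le(1-\tau_k)\psi_k+C\ell(s_k).$$

**Proof:** Taking $x'=x_k$ shows that $\psi_k\le\epsilon_k$. Since $x^*$ is in the relative interior of $F$, there is $r>0$ with $x^*+rv/\|v\|\in F$ for all nonzero $v\in L$. Since $\nabla f(x_k)^T(x_k-x^*)\ge0$, it follows that $G_k\ge-r\nabla f(x_k)^Tv/\|v\|$. For $v\in L$ with $x_k+v\in X$ we get
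$$f(x_k)-f(x_k+v)\le G_k\|v\|/r-\mu\|v\|^2/2\le G_k^2/(2\mu r^2).$$

For the second claim, note that $\psi\le C\ell$ on the finite set $Y$, and hence on $X$ by convexity. Now use $\psi_{k+1}\le(1-\tau_k)\psi_k+\tau_k\psi(s_k)$. ◇

Call iteration $j$ *clean* if $y_j\in F$ and $\ell(s_j)\le\epsilon_j^3$. The next lemma takes the place of strict complementarity.

**Lemma 6** *With $E=\epsilon_k$, the number of iterations $j<k$ that are not clean is $O(E^{-2/3}\ln(1/E))$ as $k\to\infty$.*

**Proof:** By Lemma 1, only $O(E^{-2/3})$ iterations have $\epsilon_j>E^{2/3}$. Let $I$ be the interval of the remaining $j<k$. We have
$$\tau_j\ell(s_j)=\ell(x_{j+1})-\ell(x_j)+\tau_j\ell(x_j).$$
Strong convexity gives $\ell(x_j)\le C\sqrt{\epsilon_j}$. By (2),
$$\tau_j\sqrt{\epsilon_j}\le\frac{\epsilon_j-\epsilon_{j+1}}{c\sqrt{\epsilon_j}}\le\frac2c\big(\sqrt{\epsilon_j}-\sqrt{\epsilon_{j+1}}\big).$$
Summing, we obtain $\sum_{j\in I}\tau_j\ell(s_j)=O(E^{1/3})$.

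If $y_j\notin F$, then $\ell(s_j)\ge\delta\ell(y_j)$, which is bounded below by a positive constant. Also $\tau_j\ge cE$. Hence only $O(E^{-2/3})$ indices $j<k$ have $y_j\notin F$.

If $y_j\in F$, then $\ell(s_j)\le(1-\delta)\ell(s_{j-1})$. After $O(\ln(1/E))$ consecutive iterations of this kind, $\ell(s_j)\le E^3\le\epsilon_j^3$. The lemma follows. ◇

**Proof of Lemma 2:** Fix $\Gamma'>\Gamma:=\Gamma_1+\Gamma_2$ and an integer $m$. A *block* is a set of $m$ consecutive iterations $a,\dots,a+m-1$. Call it *slow* if $1/\epsilon_{a+m}-1/\epsilon_a<m/\Gamma'$. We claim that, if $m$ is large enough, only finitely many slow blocks consist of clean iterations.

Suppose there are infinitely many. Along these blocks, $E:=\epsilon_a\to0$ and
$$E-\epsilon_{a+m}<mE^2/\Gamma' .$$
For $k=a+j$ with $0\le j<m$, we thus have $\epsilon_k/E\to1$. By (2), the ratios $G_k/E$ and $\tau_k/E$ are bounded. In particular $\tau_k\to0$.

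Pass to a subsequence along which, for each $j$, the type of step $a+j$ is fixed and
$$G_k/E\to\gamma_j,\quad\tau_k/E\to t_j,\quad(d_k,e_k,\alpha_k)\to(\hat d_j,\hat e_j,\hat\alpha_j).$$
We check that these limits form a limit run of length $m-1$. We have $\gamma_j\ge1$ and $t_j\ge c\gamma_j>0$. Cleanness and $x_k\to x^*$ give $\hat d_j\in K$ and $\hat e_j\in(Y\cap F)-x^*$.

Let $\bar H_k$ be the mean of $\nabla^2f$ over the segment $[x_k,x_{k+1}]$. Both $H_k$ and $\bar H_k$ tend to $\nabla^2f(x^*)$. The line search and (3) give $\tau_kd_k^T\bar H_kd_k=(1-\alpha_k)G_k$. Together with (1), this yields (4). The choice of $y_{k-1}$ gives
$$G_k=\nabla f(x_{k-1})^T(x_{k-1}-y_k)-\tau_{k-1}v_{k-1}-\tau_{k-1}d_{k-1}^T\bar H_{k-1}e_k\le G_{k-1}-\tau_{k-1}d_{k-1}^T\bar H_{k-1}e_k,$$
which yields (5). The conditions for the labels are limits of the corresponding conditions in Section 2.1. For CFW⁺, no label is jammed.

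Taylor expansion about $x_{k+1}$ gives $(\epsilon_k-\epsilon_{k+1})/E^2\to\pi_j$. By slowness and (2),
$$\sum_{j=0}^{m-1}\pi_j\le m/\Gamma',\qquad c^2\gamma_j^2\le\pi_j. \tag{10}$$

By Lemma 5 and cleanness, $\psi_k/E\to1$ and $\psi_k-\psi_{k+1}\ge(t_j-o(1))E^2$. For $n<m$, Lemma 5 also gives
$$\psi_a-\psi_{a+n}\le\epsilon_a-\epsilon_{a+n}+CG_{a+n}^2 .$$
Dividing by $E^2$ and passing to the limit, we get
$$\sum_{j<n}t_j\le\sum_{j<n}\pi_j+C\gamma_n^2 . \tag{11}$$

By (10), one of the last $\lceil\sqrt m\,\rceil$ indices $n<m$ has $\pi_n\le\sqrt m/\Gamma'$. Then $\gamma_n^2$ and $\gamma_1$ are both $O(\sqrt m)$. Apply (6) to the steps $1,\dots,n-1$, and use (10) and (11). This gives
$$m-\sqrt m-2\le n-1\le(\Gamma/\Gamma')\,m+O(\sqrt m),$$
where the implied constant does not depend on $m$. For large $m$ this is false, and the claim is proved.

Fix such an $m$, and cut the first $k$ iterations into blocks. By the claim and Lemma 6, all but $O(\epsilon_k^{-2/3}\ln(1/\epsilon_k))$ of the blocks raise $1/\epsilon$ by at least $m/\Gamma'$. No block lowers it. Therefore
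$$k\le\Gamma'/\epsilon_k+O\big(\epsilon_k^{-2/3}\ln(1/\epsilon_k)\big),$$
and $C_\infty\le\Gamma'$. Finally let $\Gamma'$ decrease to $\Gamma$. ◇

If a run of CFW has only $o(k)$ jammed steps among the first $k$, we can discard the blocks containing them as well. This adds $o(k)$ to the right side of the last inequality, which proves the remark after Theorem 1.

## B Proof of Theorem 2

Write $x=(u,z)\in\mathbb R^2\times\mathbb R$, and let $f(u,z)=z+\frac12(|u|^2+z^2)$. Let $Y$ consist of the apex $P=(0,-\tfrac12,1)$ and the following five points of the plane $z=0$:
$$S^\pm=(6,\pm3),\qquad A^\pm=(4M,\pm2),\qquad B=(-3M,0).$$
Then $x^*=0$, $F$ is the pentagon, and $R=|A^\pm|$. Clearly $w\le3$. No line through the origin passes within distance 1 of both $A^+$ and $A^-$, so $w\ge1$. We start at $x_0=z_0P$, with $z_0>0$ small.

**Scaled iterations.** Put $U_k=u_k/z_k$. Near the origin the apex is never chosen. So $y_k$ minimizes $U_k^Ty$ over the five planar points, and $s_k$ lies in the plane. If $\tau_k<1$, then
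$$U_{k+1}=U_k+\theta_ks_k,\qquad\theta_k=1/z_{k+1}-1/z_k .$$
Fix $M$. As long as $U_k$ is bounded and $|s_k|$ is bounded away from zero, we have $\tau_k=O(z_k)$ and
$$\theta_k=\frac{1-U_k^Ts_k}{|s_k|^2}+O(z_k),\quad N_k=s_{k-1}^Ty_k+O(z_k),\quad Q_k=|s_{k-1}|^2+O(z_k).$$

We first study the *limit system*, in which the terms $O(z_k)$ are dropped. There $U_{k+1}^Ts_k=1$ always holds. A plain step moves $U$ along $y_k$ to the line $U^Ty_k=1$. A conjugate step moves $U$ to the same line, at right angles to the previous step.

On the orbits below, $|U|\le1$, and hence $|s_k|\ge1$. When $N_k<0$, we therefore have
$$\frac{Q_k}{Q_k-N_k}\ge\frac1{1+R}>\frac1{5M}\ge\delta,$$
so no step is capped.

**One lap of the limit system.** Say that a *lap starts* at iteration $k$ if $y_k=S^+$, the step is plain, and $|U_k-(0,-\frac12)|\le10/M$. We also use the term for the mirror image of this situation in the first coordinate axis. By symmetry it suffices to follow the first case. Write $U=(a,b)$. The $O(1/M)$ terms below have absolute constants, and $M$ is large.

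The plain step leads to $U=(\frac13,-\frac13)+O(1/M)$. There $B$ is chosen. A conjugate step in the direction $(-1,2)$ leads to the line $U^TB=1$, at $b=\frac13+O(1/M)$. While $0.3\le b\le0.51$, the following two situations alternate.

1. On the line $U^TB=1$ we have $a=-1/(3M)$. The unique minimizer is $A^-$, with $U^TA^-=-\frac43-2b$. A conjugate step in the direction $(2,1)$ leads to the line $U^TA^-=1$, and raises $b$ by $(\frac73+2b)/(8M-2)$.

2. On the line $U^TA^-=1$ we have $a=(1+2b)/(4M)$. The only candidates are $B$ and $S^-$, with $U^TB=-\frac34(1+2b)$ and $U^TS^-=6a-3b$. Thus $B$ can be chosen only if $b\le\frac12+4a$, and $S^-$ only if $b\ge\frac12+4a$. If $B$ is chosen, a conjugate step in the direction $(-1,2)$ leads back to the line $U^TB=1$, and raises $b$ by $(7+6b)/(6M)$.

Two consecutive steps of this staircase raise $b$ by an amount between $1/M$ and $2.2/M$. So $S^-$ is first chosen after between $M/7$ and $M$ steps, at a point within $5/M$ of $(0,\frac12)$.

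At that point $s_{k-1}$ is the multiple of $(2,1)$ with $U_k^Ts_{k-1}=1$, that is, $s_{k-1}=(4,2)+O(1/M)$. Hence $N_k=18+O(1/M)$ and $Q_k=20+O(1/M)$. Since $0<N_k<Q_k$, both CFW and CFW⁺ take a plain step, and a mirrored lap starts.

From $U_{k+1}^Ts_k=1$ we get
$$2\theta_k=|U_{k+1}|^2-|U_k|^2+|U_{k+1}-U_k|^2 .$$
Over a lap, the first two terms telescope to $O(1/M)$. The last term is $\frac5{36}+O(1/M)$ for the first step, $\frac59+O(1/M)$ for the second, and $O(1/M^2)$ for each of the others. The sum of the $\theta_k$ over a lap is thus $\frac{25}{72}+O(1/M)<0.35$.

**The actual iterations.** We claim that there is $\bar z>0$ with the following property. If a lap of the actual method starts with $0<z_k\le\bar z$, then the next lap starts after between $M/7$ and $M$ steps. Moreover, all these steps have $\tau<1$, and together they raise $1/z$ by less than $0.35$.

Otherwise there would be a sequence of counterexamples with $z_k\to0$. Pass to a subsequence along which $U_k$ converges and the same vertices are chosen in the next $M$ iterations. By induction over the steps, the scaled iterations converge to those of a lap of the limit system. Indeed, the chosen vertices remain minimizers in the limit, and all inequalities that decide the type of a step were strict above. The limit lap ends within $5/M$ of $(0,\pm\frac12)$, and its $\theta_k$ sum to strictly less than $0.35$. So the late members of the sequence are not counterexamples after all.

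At $x_0$ we have $U_0=(0,-\frac12)$, $y_0=S^+$ and $\alpha_0=0$, so a lap starts. Take $z_0\le\bar z$. Since $z_k$ decreases, laps follow each other forever, and
$$1/z_k\le1/z_0+0.35\,(7k/M+1).$$
As $\epsilon_k\ge z_k$, we conclude that $\liminf k\epsilon_k\ge M/2.45>Rw/32$. ◇

## References

O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," *Numer. Math.* **48**, 499–523 (1986).

P. M. Camerini, L. Fratta, and F. Maffioli, "On improving relaxation methods by modified gradient techniques," *Math. Programming Study* **3**, 26–34 (1975).

M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of Frank-Wolfe algorithm," *SIAM J. Control* **6**, 509–516 (1968).

M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.* **3**, 95–110 (1956).

M. Fukushima, "A modified Frank-Wolfe algorithm for solving the traffic assignment problem," *Transportation Res. Part B* **18**, 169–177 (1984).

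D. Garber, "Revisiting decomposition-invariant conditional gradient methods for polytopes," arXiv:2608.01243 (2026).

D. Garber and O. Meshi, "Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes," arXiv:1605.06492 (2016).

D. Garber and N. Wolf, "Frank-Wolfe with a nearest extreme point oracle," arXiv:2102.02029 (2021).

J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM J. Optim.* **2**, 21–42 (1992).

J. Guélat and P. Marcotte, "Some comments on Wolfe's 'away step'," *Math. Programming* **35**, 110–119 (1986).

D. W. Hearn, S. Lawphongpanich, and J. A. Ventura, "Finiteness in restricted simplicial decomposition," *Oper. Res. Lett.* **4**, 125–130 (1985).

I. N. Ignashin and D. V. Yarmoshik, "Modifications of the Frank-Wolfe algorithm in the problem of finding an equilibrium distribution of traffic flows," arXiv:2403.04863 (2024).

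M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in: *Proc. 30th International Conference on Machine Learning*, 427–435, 2013.

S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in: *Advances in Neural Information Processing Systems* 28, 2015.

L. J. LeBlanc, R. V. Helgason, and D. E. Boyce, "Improved efficiency of the Frank-Wolfe algorithm for convex network programs," *Transportation Sci.* **19**, 445–462 (1985).

M. Mitradjieva and P. O. Lindberg, "The stiff is moving - conjugate direction Frank-Wolfe methods with applications to traffic assignment," *Transportation Sci.* **47**, 280–293 (2013).

M. Patriksson, *The Traffic Assignment Problem - Models and Methods*, VSP, Utrecht, 1994.

T. Radzik, "Newton's method for fractional combinatorial optimization," in: *Proc. 33rd Symposium on Foundations of Computer Science*, 659–669, 1992.

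P. Wolfe, "Convergence theory in nonlinear programming," in: J. Abadie ed., *Integer and Nonlinear Programming*, North-Holland, Amsterdam, 1–36, 1970.
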